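\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\N{\mathbb{N}}
\newcommand{\indicator}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title[The balancing time of Random Local Search]
{A Short Proof of the Balancing Time Bound for Random Local Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We revisit the \emph{Random Local Search (RLS)} strategy, in which each of
$n$ clients samples one of $m$ identical servers uniformly at unit rate, and
moves there if her service improves. Ganesh, Lilienthal, Manjunath,
Prouti\`ere and Simatos proved that the loads become balanced in expected
time $O(\log(m)(m^2/n+\log m))$. Berenbrink, Kling, Liaw and Mehrabian later
removed the leading factor $\log m$, with a much longer argument. We give a
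one-page proof of the bound $4(m^2/n+\log m+1)$, which implies both of these
estimates. It rests on the observation that the sum of the squared distances
from the loads to an interval of length three around their average decays
exponentially in expectation.

We also consider open systems with Poisson arrivals and exponential service
requirements. A single quadratic Lyapunov function shows that RLS, as well as
load-oblivious migration along an irreducible random walk, is stable when the
total arrival rate is below the total capacity. This recovers the two
stability theorems of Ganesh et al.
\end{abstract}

\maketitle

\section{Introduction}

When many users share a set of resources, the quality of their service
depends on how evenly they are spread. Sometimes no dispatcher is available
to spread them. A radio, for instance, may have to tune to a frequency band
before it can tell how crowded the band is. The users must then balance the
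system themselves, by trying other resources and migrating.

The most natural rule of this kind is \emph{Random Local Search (RLS)}: from
time to time a client samples a random server, and she moves there if this is
to her advantage. The main theorem of Ganesh, Lilienthal, Manjunath,
Prouti\`ere and Simatos \cite[Theorem~3.1]{GLMPS} states that RLS balances
$n$ clients over $m$ identical servers in expected time
$O(\log(m)(m^2/n+\log m))$. Berenbrink, Kling, Liaw and Mehrabian \cite{BKLM}
improved this to $O(m^2/n+\log m)$, using a coupling lemma, concentration
inequalities and an analysis in three phases. Our purpose is to prove the
stronger estimate by an argument simpler than either of these. The paper
contains the following.
\begin{itemize}
\item \emph{Closed systems.} For identical servers, unit resampling rate and
any initial allocation, we bound the expected time to balance by
$4(m^2/n+\log m+1)$. The proof consists of one drift inequality and the sum
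$\sum_k k^{-2}<2$, and it treats all values of $m$ and $n$ at once. The same
drift inequality shows that all loads come within a factor $1\pm\epsilon$ of
their average in expected time at most $1+2\log(3m/\epsilon)$, provided that
$2m/n\le\epsilon\le1$.
\item \emph{Open systems.} For Poisson arrivals and exponential service
requirements, it is also proved in \cite{GLMPS} that RLS and the \emph{Random
Load-Oblivious (RLO)} strategy are stable as soon as the total arrival rate
is less than the total capacity. We derive both results from one quadratic
Lyapunov function. This part is independent of the first.
\end{itemize}
Section 2 sets up the model. The main proof is in Section 3, and Section 4
deals with open systems. Section 5 compares our arguments with earlier ones,
and Section 6 concludes.

\section{Model description and notation}

There are $m$ Processor Sharing servers, with positive capacities
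$\mu_1,\ldots,\mu_m$. We call the system \emph{homogeneous} when all
capacities equal $1$. The \emph{load} $N_i(t)$ is the number of clients at
server $i$ at time $t$, and $x=(x_1,\ldots,x_m)\in\N^m$ denotes a possible
value of the vector $N(t)$. A strategy determines the rate $r_{ij}(x)$ of
migrations from server $i$ to server $j\ne i$ in state $x$.
\begin{itemize}
\item \emph{RLS algorithm.} Every client has an independent Poisson clock of
rate $\beta>0$. When it rings, she samples one of the $m$ servers uniformly,
and moves if her service rate would strictly increase. Thus
\[
r_{ij}(x)=\frac{\beta x_i}{m}\,\indicator{x_i/\mu_i>(x_j+1)/\mu_j}.
\]
\item \emph{RLO algorithm.} Clients ignore the loads and follow independent
copies of an irreducible random walk on the servers, with jump rates $q_{ij}$
and stationary distribution $\pi$. Thus $r_{ij}(x)=x_iq_{ij}$.
\end{itemize}
A \emph{closed} system holds $n\ge1$ clients forever. In an \emph{open}
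system, clients join the servers according to independent Poisson processes
of rates $\lambda_1,\ldots,\lambda_m$, not all zero, and bring independent
exponential service requirements of mean $1$. A nonempty server $i$ then
completes a service at rate $\mu_i$.

In all cases $(N(t),t\ge0)$ is a Markov process. We write $\Omega$ for its
generator, so that $\Omega f(x)$ is the sum, over the transitions out of $x$,
of the rate times the change in $f$. Expectation given $N(0)=x$ is denoted by
$\E_x$, logarithms are natural, and $u^+=\max\{u,0\}$.

\section{Closed systems}

Throughout this section the system is closed and homogeneous, and clients use
RLS. We choose the unit of time so that $\beta=1$. Migrations from $i$ to $j$
therefore occur at rate $x_i/m$ if $x_i\ge x_j+2$, and do not occur
otherwise. Let $p=n/m$ be the average load, and let
$R(x)=\max_ix_i-\min_ix_i$ be the \emph{range} of~$x$.
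\begin{itemize}
\item A state $x$ is \emph{balanced} if $R(x)\le1$. We denote by $\tau$ the
first time at which $N(t)$ is balanced.
\item A state $x$ is \emph{$\epsilon$-balanced} if $|x_i-p|\le\epsilon p$ for
every $i$. We denote by $\tau_\epsilon$ the first time at which $N(t)$ is
$\epsilon$-balanced.
\end{itemize}

\subsection{Time to reach balance}

The first theorem is the main one. The second is a by-product of its proof.

\begin{theorem}\label{thm:balance}
For all $m,n\ge1$ and every initial state,
\[
\E[\tau]\le4\Bigl(\frac{m^2}{n}+\log m+1\Bigr).
\]
\end{theorem}

\begin{theorem}\label{thm:eps}
If $2m/n\le\epsilon\le1$, then
$\E[\tau_\epsilon]\le1+2\log(3m/\epsilon)$ for every initial state.
\end{theorem}

\noindent\emph{Remarks}
\begin{enumerate}
\item Theorem~\ref{thm:balance} implies \cite[Theorem~3.1]{GLMPS}, including
the explicit bound $3(1+\log m)(m^2/n+\log m+1)$ given in its proof. It also
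implies the bound on the expectation in \cite[Theorem~1]{BKLM}, where the
letters $m$ and $n$ are interchanged.
\item Two examples from \cite{GLMPS} show that the order is optimal when
$m\ge2$ divides~$n$. From the state $(p+1,p-1,p,\ldots,p)$, the only possible
move takes mean time $m/(p+1)\ge m^2/(2n)$. From the state $(n,0,\ldots,0)$,
bringing the first load down to $p$ takes mean time at least
$\sum_{k=p+1}^n1/k\ge\log(m/2)$.
\item In \cite[Theorem~3.2]{GLMPS}, the bound
$\E[\tau_\epsilon]=O(\log(m)/\epsilon)$ is stated with no lower bound on
$\epsilon p$. Theorem~\ref{thm:eps} sharpens it when $\epsilon p\ge2$. Some
restriction is necessary: if $n=m$ and $\epsilon=1/2$, then
$\tau_\epsilon=\tau$, whose mean is $m/2$ from the state $(2,0,1,\ldots,1)$.
\end{enumerate}

\subsection{Proofs}

\subsubsection{Proof of Theorem~\ref{thm:balance}}

Let $I=[\lfloor p\rfloor-1,\lfloor p\rfloor+2]$. This interval has integer
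endpoints and length $3$, and it contains $[p-1,p+1]$. Let $h(u)$ be the
signed distance from $I$ to $u$, that is, $u$ minus the point of $I$ nearest
to $u$. The function $h$ is nondecreasing. Put
\[
V(x)=\sum_{i=1}^mh(x_i)^2 .
\]
The plan is to show that $V$ decays exponentially, and that each unit of
range left after this decay costs mean time at most $2m^2/n$. Precisely, for
every state $x$,
\begin{align}
\E_x[V(N(t))]&\le n^2e^{-t},\label{eq:decay}\\
\E_x[\tau]&\le\frac{2m^2}{n}\,(R(x)-1)^+.\label{eq:range}
\end{align}

\begin{proof}[Proof of \eqref{eq:decay}]
For an integer $u$, either $h(u)-h(u-1)=1$ or $h(u)=h(u-1)=0$. In both cases
$h(u)^2-h(u-1)^2=h(u)+h(u-1)$. A migration from $i$ to $j$ requires
$x_i-1\ge x_j+1$, so it lowers $V$ by
\[
h(x_i)+h(x_i-1)-h(x_j+1)-h(x_j)\ \ge\ h(x_i)-h(x_j)\ \ge\ 0 .
\]
Its rate $x_i/m$ is at least $(x_i-x_j-1)/m$. Number the servers so that
$x_1\ge\cdots\ge x_m$. Then
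\[
-\Omega V(x)\ \ge\ \frac1m\sum_{i<j}(x_i-x_j-1)\bigl(h(x_i)-h(x_j)\bigr),
\]
since the pairs with $x_i-x_j\in\{0,1\}$, which allow no migration,
contribute zero to the sum. On the right-hand side, the coefficient of
$h(x_i)$ is
\[
\frac1m\sum_{j>i}(x_i-x_j-1)+\frac1m\sum_{j<i}(x_i-x_j+1)=x_i-c_i,
\qquad c_i=p+\frac{m+1-2i}{m}.
\]
As $c_i\in I$, we have $h(x_i)(x_i-c_i)\ge h(x_i)^2$. Hence $\Omega V\le-V$,
and Kolmogorov's equation gives $\E_x[V(N(t))]\le e^{-t}V(x)$. Finally,
$V(x)\le\sum_i(x_i-p)^2\le\sum_ix_i^2\le n^2$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:range}]
Let $K$ be the number of servers of maximum load or the number of servers of
minimum load, whichever is smaller. After a migration, the two new loads lie
strictly between the two old ones. So $R$ never increases, and $K$ cannot
increase while $R$ stays the same. In other words, $(R,K)$ is nonincreasing
in lexicographic order.

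Suppose that $(R,K)=(r,k)$ with $r\ge2$. The maximum load is at least $p$, so
clients move from servers of maximum load to servers of minimum load at total
rate at least $pk^2/m=nk^2/m^2$. Any such move lowers $R$ if $k=1$, and
lowers $K$ otherwise. The mean total time during which $(R,K)=(r,k)$ is thus
at most $m^2/(nk^2)$. Sum over $2\le r\le R(x)$ and $k\ge1$, and use
$\sum_kk^{-2}<2$.
\end{proof}

\begin{proof}[End of the proof]
Every load is within $\sqrt V$ of $I$, so $(R-1)^+\le2+2\sqrt V$. Take
$t=4\log m$. By \eqref{eq:decay} and Jensen's inequality,
$\E\sqrt{V(N(t))}\le n/m^2$. The Markov property at time $t$ and
\eqref{eq:range} now give
\[
\E[\tau]\le t+\frac{2m^2}{n}\Bigl(2+\frac{2n}{m^2}\Bigr)
=4\Bigl(\frac{m^2}{n}+\log m+1\Bigr).\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:eps}}

Only \eqref{eq:decay} is needed here.

\begin{proof}
If $x$ is not $\epsilon$-balanced, then $|x_i-p|>\epsilon p\ge2$ for some
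$i$. Since $I\subset[p-2,p+2]$, the integer $h(x_i)$ is nonzero, and
$\epsilon p<|h(x_i)|+2\le3|h(x_i)|$. Therefore $V(x)>(\epsilon p/3)^2$.
Markov's inequality and \eqref{eq:decay} yield
\[
\P[\tau_\epsilon>t]\le\min\bigl\{1,(3m/\epsilon)^2e^{-t}\bigr\},
\]
and the integral of the right-hand side over $t>0$ is
$1+2\log(3m/\epsilon)$.
\end{proof}

\section{Open systems}

We now allow arrivals, departures and unequal capacities. Let $\norm{\cdot}$
be the $L_1$-norm. The system is \emph{stable} if $(N(t),t\ge0)$ is positive
recurrent.

\subsection{Stability}

The following statement combines Theorems 4.1 and 4.2 of \cite{GLMPS}.

\begin{theorem}\label{thm:stab}
If $\norm\lambda<\norm\mu$, then the open system is stable under RLO and
under RLS.
\end{theorem}

We use Foster's criterion in its generator form (see, e.g., \cite{Robert}):
\emph{an irreducible non-explosive Markov process on a countable set, with
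finitely many transitions out of each state, is positive recurrent if some
function $F\ge0$ with finite sublevel sets satisfies $\Omega F\le-1$ outside
a finite set.}

Our process does not explode, because its population grows only through
Poisson arrivals. It is irreducible, because departures can empty the system,
and any state can then be reached by filling one server, letting clients
migrate from it, and serving the surplus.

\subsubsection{Proof of Theorem~\ref{thm:stab}}

We add two quadratic functions. Departures drive one of them down when all
servers are busy. Migrations drive the other down, at a much higher speed,
when a server is idle. Constants below may depend on the parameters of the
system, but not on the state $x\ne0$.

\begin{proof}
Let $w=\pi$ under RLO and $w=\mu$ under RLS. Put $z_i=x_i/w_i$ and
$W(x)=\sum_ix_i^2/(2w_i)$. A migration from $i$ to $j$ changes $W$ by
$z_j-z_i+O(1)$, and the total migration rate is $O(\norm x)$. Arrivals and
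departures have bounded rates and change $W$ by $O(\norm x)$. So, for some
$C>0$,
\[
\Omega W(x)\le-H(x)+C\norm x,\qquad\text{where }
H(x)=\sum_{i\ne j}r_{ij}(x)(z_i-z_j).
\]
We claim that $H\ge0$, and that there is $c>0$ such that
$H(x)\ge c\norm x^2$ whenever $\norm x$ is large and some server is empty.
\begin{itemize}
\item Under RLS, every term of $H$ is nonnegative. If $j$ is empty and $i$
has maximum load, then $x_i\ge\norm x/m$. For large $\norm x$ the move from
$i$ to $j$ is allowed, and its term equals $\beta x_i^2/(m\mu_i)$.
\item Under RLO, $r_{ij}(x)=\pi_iq_{ij}z_i$. Stationarity of $\pi$ gives
$\sum_{i\ne j}\pi_iq_{ij}(z_i^2-z_j^2)=0$, whence
\[
H(x)=\frac12\sum_{i\ne j}\pi_iq_{ij}(z_i-z_j)^2 .
\]
Suppose that a server is empty. By irreducibility, a path of fewer than $m$
steps of positive rate leads to it from a server with $z_i\ge\norm x/m$. The
value of $z$ drops by at least $\norm x/m^2$ along one of these steps.
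\end{itemize}
This proves the claim. Next, migrations do not change $\norm x$, so
$S(x)=\norm x^2$ satisfies
\[
\Omega S(x)=2\norm x\Bigl(\norm\lambda-\sum_i\mu_i\indicator{x_i>0}\Bigr)
+O(1).
\]
Let $F=W+CS/(\norm\mu-\norm\lambda)$. If no server is empty, then
$\Omega F(x)\le-C\norm x+O(1)$. Otherwise
$\Omega F(x)\le-c\norm x^2+O(\norm x)$. In both cases $\Omega F(x)\le-1$ for
large $\norm x$, and Foster's criterion applies.
\end{proof}

\section{Related work}

For closed systems, Goldberg \cite{Goldberg} analyzed RLS with a potential
function from \cite{EKM} and gave a bound of order $m^2$. The proof in
\cite{GLMPS} follows the maximum load down one unit at a time. It bounds the
number of lightly loaded servers at each level, separates the levels into
three ranges, and estimates the resulting sums. Each level carries a harmonic
sum, which accounts for the extra factor $\log m$. The proof in \cite{BKLM}
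first shows by a coupling that adversarial reversals of moves cannot speed up
balancing. It reduces to the case where $m$ divides $n$, and then goes
through three phases, the first of which is split according to the size of
$p$ and uses Chernoff bounds. That paper also gives a high-probability bound
on $\tau$, which we have not discussed.

Our estimate \eqref{eq:range} borrows from both works. It is the sub-phase
count of \cite{GLMPS} in its crudest form, applied to the maximum and the
minimum together. The convergent series that results from counting both ends
is the one behind the last phase of \cite{BKLM}, where all loads are within
$1$ of the average. What makes so crude a count sufficient is
\eqref{eq:decay}.

Quadratic potentials are classical in load balancing. The computation closest
to \eqref{eq:decay} that we know is that of Berenbrink, Friedetzky, Kaaser
and Kling \cite[Section~2.1]{BFKK}, for a process in which random pairs of
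servers average their loads. They use $\sum_i(x_i-p)^2$, which contracts only
up to a rounding error of order~$m$, and they control the extreme loads in
further phases. Measuring only the load in excess of a threshold is also a
familiar idea; a linear quantity of this kind is used in the proof of
\cite[Theorem~3.2]{GLMPS}. The point of the present proof is that the
interval $I$ absorbs the rounding error entirely, leaving $\Omega V\le-V$. We
are not aware of an earlier occurrence of this inequality.

For open systems, Simatos and Tibi \cite{ST} proved stability under RLO by
fluid limits and martingales, for random walks with a diagonalizable
generator. That assumption was removed in \cite{GLMPS} through a coupling
with the closed system, while RLS was handled there by a short Lyapunov
argument that counts empty servers. The gain in Section 4 is thus mainly for
RLO. Our formula for $H$ is the standard expression of the Dirichlet form of
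a Markov chain. Controlling the total population and the imbalance by
separate functions is in the spirit of the drift method of Eryilmaz and
Srikant~\cite{ES}.

\section{Conclusion}

On identical servers, the two terms in the balancing time of RLS have
separate and elementary explanations. The term $\log m$ comes from the
exponential contraction of the loads towards an interval of length three. The
term $m^2/n$ is the cost of removing each of the last units of range. In open
systems, a quadratic function likewise gives the known stability results for
RLS and RLO.

Our proof of \eqref{eq:decay} uses that the capacities are equal and that
every server can be sampled from every other. Balancing times for unequal
capacities, and for migration along the edges of a graph, were raised as
questions in \cite{GLMPS}. We do not know whether a suitable replacement for
the interval $I$ gives equally short proofs in those settings.

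\end{document}
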